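\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Sample Complexity of Identifying Zero, Constant and Varying Coefficients with Heavy-Tailed Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many observations are needed to classify every coefficient of an ultra-high dimensional varying coefficient model as zero, constant or varying, when the covariates have only a few moments. The errors may have infinite variance and some responses may be corrupted. We give a polynomial time procedure with the oracle property, and a lower bound for all procedures. For every sparsity level $s$, the required sample size is a sum of four terms. Three are determined up to constants, and the fourth up to an arbitrarily small power of the signal strength. Two of the terms come from the design. They are proportional to $s^\gamma$, where $\gamma$ is an explicit function of the numbers of moments of the covariates and of their dual variables. With four moments of each and signals bounded away from zero, $s^2\log p$ observations are necessary and sufficient, in order of magnitude, for error probability $1/p$. We also show that the oracle theorem for the double adaptive group Lasso, originally stated under fourth moments, needs further assumptions.

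\textbf{keywords:} Heavy tails; Minimax lower bound; Oracle property; Semivarying coefficient models; Structure identification.
\end{abstract}

\section{Introduction}
Let $(X_i,t_i,Y_i)$, $i=1,\ldots,n$, be an i.i.d.\ sample from the varying coefficient model \citep{hastie93}
\begin{equation}\label{eqn:model}
Y_i=\sum_{j=1}^pX_{ij}\beta_j(t_i)+\epsilon_i,\qquad t_i\in[0,1].
\end{equation}
The dimension $p$ may be exponentially large, and at most $s$ coefficients are nonzero. Each $\beta_j$ is zero, a nonzero constant, or nonconstant. We call this classification the \emph{structure} of the model. Once it is found, the model can be fitted as if it had been known in advance, which is the oracle property.

Variable selection in (\ref{eqn:model}) with large $p$ was studied by \cite{wei11} and \cite{xue12}, and identification of constant coefficients by \cite{hu12}. \cite{lian10} combined the two tasks through a double adaptive group Lasso. His main result, Theorem 3, states that this estimator equals a regularized oracle estimator with probability tending to one. It is stated under finite fourth moments. For coefficients of smoothness $d$, its conditions on the weights are verified when the signals are bounded away from zero and, for $p\ge n$, $s^2\log p=o(n^{2d/(2d+1)})$. Later, \cite{cheng14} treated longitudinal data by screening and group SCAD. \cite{li15} treated generalized models, with a stronger moment condition for exponential than for polynomial growth of $p$. The recent results of \cite{lu26} assume sub-Gaussian errors, irrepresentability and $p<n$. These papers give sufficient conditions for particular estimators. The minimax theory of \cite{klopp15} concerns estimation risk with sub-Gaussian errors.

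Related optimality questions have been studied in simpler models. In Gaussian white noise, components can be selected at the nonparametric testing rate \citep{ingster03,butucea17}. For sparse linear models with heavy tails or outliers, see \cite{sun20}, \cite{liu24} and \cite{zhou26}. For robust testing of mean vectors, see \cite{lichen23} and \cite{lineykov23}. We know of no earlier bound on the sample size necessary to identify the structure of (\ref{eqn:model}) with heavy-tailed covariates.

We show that the answer is essentially
\begin{equation}\label{eqn:n0}
n_0=\frac{\ell}{\rho^{q^*}}+\frac{\sqrt\ell}{\rho_v^{q^*+1/(2d)}}
+\frac{s^\gamma\ell}{\rho_v^{2/(2d+1)}}+\frac{s^\gamma}{\rho^{1/d}},
\qquad \ell=m+\log(n\vee p).
\end{equation}
Here $\rho_c$ and $\rho_v$ are the minimal signals of the constant and varying coefficients, and $\rho=\rho_c\wedge\rho_v$. The errors have $q\in(1,2]$ moments, $q^*=q/(q-1)$, and $m$ responses may be corrupted. The exponent $\gamma\ge2$ is determined by the moments of the design.

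Our contribution has three parts. First, a polynomial time procedure has the oracle property when $n\ge Cn_0$. With fourth moments in the sense of (c2) below and fixed signals, this replaces $s^2\log p=o(n^{2d/(2d+1)})$ by $s^2\log p\le cn$. Second, no procedure can improve any exponent in (\ref{eqn:n0}). The last two terms, which are the main novelty, are needed even with independent Gaussian errors. Third, we give a counterexample to Theorem 3 of \cite{lian10} as stated, so the case of finite moments was not settled by that theorem.

Several ingredients are borrowed. Choosing weights by a convex program follows \cite{javanmard14}, and balancing over a function class appears in \cite{hirshberg21}. Clipping follows \cite{sun20} and \cite{fan21}. The first two lower bounds adapt the mixture method in \cite{ingster03}. The last one perturbs the design and the regression function together, as in \cite{robins09} and \cite{zeng24}, and matches moments, as in \cite{wu16}. The main new device in the upper bound is a multiscale balancing criterion. It lets us work on intervals containing only about $s^\gamma$ observations, with no factor $\log p$.

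Section 2 describes the procedure and Section 3 states the two theorems. Section 4 compares them with the result for the adaptive group Lasso, and Section 5 concludes. All proofs are in the Appendix.

\section{Stagewise estimation with balancing weights}
The procedure uses the quantities $s,m,d,q,r_1,r_2,\kappa,\rho_c,\rho_v$ in the conditions of Section 3. It also uses a small constant $\delta$ and large constants $R$ and $C_0$. These are chosen in that order and depend only on $d,q,r_1,r_2,\kappa$.

Write $[y]_T=\max(-T,\min(y,T))$. Let $\|f\|$ be the $L_2[0,1]$ norm and $\|f\|_c=\|f-\int f\|$. Let $d_0$ be the largest integer strictly below $d$, and $\alpha=d\wedge1$. For an interval $I$ of length $|I|$, put
\[
|f|_I=\max\Big\{\sup_I|f|,\ |I|^\alpha\sup_{t\ne t'\in I}\frac{|f(t)-f(t')|}{|t-t'|^\alpha}\Big\}.
\]

We maintain a set $S$ of coefficients declared varying, and constants $\hat c_j$ approximating the others. They are updated in \emph{passes} at accuracies $h=1,1/2,1/4,\ldots$. A pass is either a mean pass or a test pass.

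\textit{Parameters of a pass.} Let $\Lambda=h^{-2/(2d+1)}$ if $h\ge\rho_v$, and $\Lambda=1$ otherwise. Divide $[0,1]$ into $K=\lceil1/\delta\rceil\lceil(\delta h)^{-1/d}\rceil$ equal \emph{bins}. Subdivide these into a total of $G$ equal \emph{blocks}, where $G$ is the smallest multiple of $2K$ with $G\ge\ell\Lambda/\delta^4$. Let $L=\ell$ in a mean pass and $L=\ell+\sqrt{K\ell}$ in a test pass. Set
\begin{equation}\label{eqn:par}
N=\lceil(R^2s)^\gamma+C_0h^{-q^*}L/G\rceil,\qquad
\omega=\delta h\sqrt{G/\ell}\ \ge\ h\sqrt\Lambda/\delta .
\end{equation}
The pass reads an independent Poisson number of consecutive observations, with mean $2\kappa NG$. A block is \emph{complete} if it receives at least $N$ of them. We keep the first $N$ in each complete block $b$ and write $i\in b$ for their indices. All other observations in the pass are ignored.

\textit{Weights.} Fix $j\notin S$. We consider weights $z_i$ that satisfy, in every complete block,
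\begin{equation}\label{eqn:con}
|z_i|\le2N^{1/r_2},\qquad \sum_{i\in b}z_i^2\le R^2N,\qquad
\sum_{i\in b}z_iX_{ik}t_i^l=0\quad(k\in S,\ 0\le l\le d_0).
\end{equation}
With $\bar X_{ik}=[X_{ik}]_{N^{1/r_1}}$, the imbalance of covariate $k$ in block $b$ is
\[
\Delta_{bk}=\sup_{|f|_b\le1}\Big|\frac1N\sum_{i\in b}(z_i\bar X_{ik}-1_{\{k=j\}})f(t_i)\Big|,
\]
and $\Delta_{bk}=0$ for incomplete blocks. Put $e_{bk}=s\Delta_{bk}$ for $k\notin S\cup\{j\}$, and $e_{bj}=\sum_{k\in S\cup\{j\}}\Delta_{bk}$.

For each integer $l\ge0$ with $2^l\le\sqrt\Lambda$, let $h_l=2^lh$ and $D_l=\lceil2^{l/d}\rceil\le G$. Fix a partition $\mathcal C_l$ of the blocks into runs of between $D_l$ and $2D_l$ consecutive blocks. Let $H(y)=y^2$ for $0\le y\le\omega$ and $H(y)=2\omega y-\omega^2$ for $y>\omega$. The weights minimize $\max_{k\notin S}\Phi_k$ subject to (\ref{eqn:con}), where
\begin{equation}\label{eqn:phi}
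\Phi_k=\sum_l\sum_{I\in\mathcal C_l}\Big(\sum_{b\subset I}\{H(h_le_{bk})-\delta^2h_l^2\}\Big)_+ .
\end{equation}
The idea is that a smooth function can reach height $h_l$ only by being large over a whole run in $\mathcal C_l$. At that height it is therefore enough to control the imbalance on average over runs.

This is a convex program, and $z=0$ is feasible. H\"older functions extend from finite sets with the same bounds, so $\Delta_{bk}$ and a subgradient are obtained from a linear program in the values $f(t_i)$. We only need the minimum within an additive error $\ell\omega^2$. The ellipsoid method achieves this in polynomially many arithmetic operations.

\textit{Statistics.} Let $V_b=N^{-1}\sum_{i\in b}z_i(Y_i-\sum_{k\notin S}X_{ik}\hat c_k)$, computed from the reported responses, and let $V_b=0$ for incomplete blocks. A mean pass returns
\[
\bar V_j=\frac1G\sum_b[V_b]_{\delta hG/\ell}.
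\]
In a test pass, let $\tau=4\delta hL/\ell$, and let $V_J'$ and $V_J''$ be the averages of $V_b$ over the two halves of bin $J$. The pass returns
\[
Q_j=\frac1K\sum_J[V_J']_{2\tau}[V_J'']_{2\tau},\qquad
W_j=\frac1G\sum_J\max_{a\in\tau\mathbb Z,\,|a|\le\omega}\sum_{b\subset J}\Big([aV_b]_{\omega^2}-\frac{a^2}2\Big).
\]
The statistic $Q_j$ detects the part of $\beta_j-\hat c_j$ below height $\tau$, and $W_j$ detects the part above it.

\textit{The procedure.} Start from $S=\emptyset$, $\hat c=0$ and $h=1$. Repeat the following steps while $h\ge\rho$, treating all $j\notin S$ simultaneously.
\begin{enumerate}
\item Run a mean pass. Add $\bar V_j$ to $\hat c_j$ if $|\bar V_j|>\sqrt\delta h$.
\item If $h\ge\rho_v$, run a test pass. Add $j$ to $S$ if $Q_j+W_j>h^2/50$.
\item Replace $h$ by $h/2$.
\end{enumerate}
While $h\ge\rho_v$, each pass starts at the first unread observation. The passes with $h<\rho_v$ all start at the observation following the last test pass. If the sample runs out, the output is arbitrary. Otherwise we declare $\beta_j$ varying if $j\in S$, a nonzero constant if $j\notin S$ and $\hat c_j\ne0$, and zero in the remaining case.

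\section{Theoretical results}
Let $(x,t,\epsilon)$ denote a generic copy of $(X_i,t_i,\epsilon_i)$. Fix $\kappa\ge1$, $d>1/2$, $q\in(1,2]$ and $r_1,r_2\in[2,\infty)$ with $1/2\le1/r_1+1/r_2<1$. Define $\gamma$ by
\[
\frac1\gamma=1-\frac1{r_1}-\frac1{r_2}.
\]
The numbers $1\le s\le p$, $m\ge0$ and $\rho_c,\rho_v\in(0,1]$ are arbitrary. We use the following conditions.
\begin{itemize}
\item[(c1)] The density of $t$ lies between $1/\kappa$ and $\kappa$ on $[0,1]$.
\item[(c2)] $E(|x_j|^{r_1}|t)\le\kappa^{r_1}$ for all $j$. There exist dual variables $u_1,\ldots,u_p$ with $E(|u_j|^{r_2}|t)\le\kappa^{r_2}$ and $E(u_jx_k|t)=1_{\{j=k\}}$.
\item[(c3)] $E(\epsilon|x,t)=0$ and $E(|\epsilon|^q|x,t)\le\kappa^q$.
\item[(c4)] At most $s$ coefficients are nonzero. Each satisfies $\sup|\beta_j|\le1$ and $|\beta_j^{(d_0)}(t)-\beta_j^{(d_0)}(t')|\le|t-t'|^{d-d_0}$.
\item[(c5)] Nonzero constant coefficients satisfy $|\beta_j|\ge\rho_c$. Nonconstant coefficients satisfy $\|\beta_j\|_c\ge\rho_v$.
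\item[(c6)] At most $m$ reported responses differ from the true ones. The $i$th reported response may depend on the model, on the first $i$ true observations, and on independent randomization.
\end{itemize}

The dual variables are unknown to the procedure. By taking conditional expectations we may assume that they are functions of $(x,t)$. The natural choice is $u=\Sigma(t)^{-1}x$, with $\Sigma(t)=E(xx^T|t)$. Then $u_j$ is a rescaled residual of $x_j$ on the other covariates. If the smallest eigenvalue of $\Sigma(t)$ is bounded away from zero, the second part of (c2) holds automatically with $r_2=2$. We need no bound on the largest eigenvalue, no irrepresentable condition, no sparsity of $\Sigma(t)^{-1}$, and no smoothness of the design in $t$. The bounds 1 in (c4) can be replaced by any known constant after rescaling $Y$. The case $m=0$ is the usual uncorrupted model.

\begin{thm}\label{thm:oracle} (Oracle property)
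There is a constant $C_*$, depending only on $d,q,r_1,r_2,\kappa$, such that the following holds. Under (c1)--(c6), if $n\ge C_*n_0$, then with probability at least $1-1/(n\vee p)$ the procedure of Section 2 finds the true structure, and $|\hat c_j-\beta_j|<\rho$ for all zero and constant coefficients. On this event, any estimator fitted under the selected structure equals the same estimator fitted under the true structure.
\end{thm}

In particular, a refit inherits every rate in probability and every limit law that its oracle version has. For the converse, let $n_\zeta$ be (\ref{eqn:n0}) with the last term replaced by $s^\gamma\rho^{-(1-\zeta)/d}$.

\begin{thm}\label{thm:lower} (Lower bound)
Let $\kappa\ge3$ and $0<\zeta<1$. There is $c_0>0$, depending only on $\zeta,d,q,r_1,r_2$, such that the following holds. If $p\ge n\vee c_0^{-1}$, $\rho_c\vee\rho_v\le c_0$ and $n\le c_0n_\zeta$, then every procedure returns a wrong structure with probability greater than $1/p$ for some model satisfying (c1)--(c6). If $\ell$ is replaced by $m$ in the third term of $n_\zeta$, this probability is at least $1/4$.
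\end{thm}

Solving $n\ge C_*n_0$ for the signals gives
\begin{equation}\label{eqn:thr}
\begin{split}
\rho_c&\gtrsim\Big(\frac\ell n\Big)^{1/q^*}+\Big(\frac{s^\gamma}n\Big)^d,\\
\rho_v&\gtrsim\Big(\frac\ell n\Big)^{1/q^*}+\Big(\frac{s^\gamma}n\Big)^d
+\Big(\frac{\sqrt\ell}n\Big)^{2d/(2dq^*+1)}+\Big(\frac{s^\gamma\ell}n\Big)^{d+1/2}.
\end{split}
\end{equation}
By Theorem \ref{thm:lower}, the term $(s^\gamma/n)^d$ has the best possible exponent, and the other terms have the best possible order.

\section{Comparison with the adaptive group Lasso}
Take $q=2$, $m=0$ and $p\ge n$. For signals bounded away from zero, Theorem \ref{thm:oracle} requires only $s^\gamma\log p\le cn$. Fourth moments of the covariates and of their duals give $\gamma=2$. Fourth moments of the covariates and an eigenvalue lower bound give $\gamma=4$. When $s$ is bounded, any $r_1>2$ and an eigenvalue lower bound allow all $\log p=o(n)$. For comparison, Section 4 of \cite{lian10} finds suitable tuning parameters for $\log p=n^a$ with $a<d/(2d+1)$.

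The signals may also tend to zero. For bounded $s$, (\ref{eqn:thr}) reduces to
\[
\rho_c\gtrsim(\log p/n)^{1/2},\qquad
\rho_v\gtrsim(\log p/n)^{1/2}+(\sqrt{\log p}/n)^{2d/(4d+1)}.
\]
These are the orders familiar from Gaussian white noise. For polynomial $p$, the second is below the estimation rate $n^{-d/(2d+1)}$.

Our conditions are not all implied by those of \cite{lian10}. We bound the coefficients, and (c2) is conditional on $t$ and involves all covariates. His eigenvalue condition involves only the relevant covariates, and the others are controlled through assumptions on the weights. Without such assumptions, some condition on the irrelevant covariates is needed for identifiability. We next show that his conditions are also insufficient for his conclusion.

Let $Z_j$ be the $n\times K$ matrix with entries $X_{ij}B_k(t_i)$, where $B_1,\ldots,B_K$ are cubic B-splines that sum to one. The double adaptive group Lasso minimizes
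\begin{equation}\label{eqn:lasso}
\frac12\Big\|Y-\sum_jZ_jb_j\Big\|^2+\sum_j\lambda_{1j}\|b_j\|+\sum_j\lambda_{2j}\|b_j\|_c .
\end{equation}
Here $\|b_j\|_c$ is the Euclidean norm of the centered vector, and we have absorbed $n$ and the weights into the penalty levels.

\begin{prop}\label{prop:lasso}
Let $t$ be uniform, $\epsilon$ standard normal, and each $x_j$ symmetric with $P(|x_j|>y)=y^{-5}$ for $y\ge1$, all independent. Let $\beta_1(t)=t/2$, $\beta_2=1/2$, and $\beta_j=0$ for $j>2$. Take $K\asymp n^{1/5}$ and $\lambda_{11}=\lambda_{12}=\lambda_{21}=0$. Let all other penalty levels be deterministic numbers in $[n,n^A]$, with $A\ge1$ fixed. If $p\ge n^{5A+6}$ and $\log p=o(n)$, the hypotheses of Theorem 3 of \cite{lian10} hold. However, the probability that the oracle estimator minimizes (\ref{eqn:lasso}) tends to zero.
\end{prop}

The step of the original proof that fails is the bound on $\max_j\|Z_j^T\epsilon\|$, which needs lighter tails. Theorem \ref{thm:oracle} covers this example.

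\section{Conclusion}
We have obtained the sample size needed to identify zero, constant and varying coefficients under finite moments, for every sparsity level, and have attained it in polynomial time. Heavy tails of the design enter only through the power $s^\gamma$.

Some questions remain. The bounds on the fourth term differ by an arbitrarily small power of $\rho$. The factor $\log p$ in the third term is proved necessary for error probability $1/p$, but not for a fixed error probability. The corruption in (c6) cannot depend on future observations. Finally, the procedure needs the constants in the conditions, and we have not studied it numerically.

\section*{Appendix}
In the proofs of Theorem \ref{thm:oracle} and of the lemmas, $C$ depends only on $d,q,r_1,r_2,\kappa$. It does not depend on $\delta$, $R$ or $C_0$. We use the inequalities of Bernstein and Marcinkiewicz--Zygmund, the $L_2$ bound for the Hardy--Littlewood maximal function, and two further facts about independent centered variables $w_i$. For real variables, $E|\sum w_i|^q\le2\sum E|w_i|^q$ \citep{vonbahr65}. In a finite dimensional normed space,
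\begin{equation}\label{eqn:lt}
\Big\|\,\big\|\textstyle\sum w_i\big\|\,\Big\|_{\psi_1}\le
C\Big(E\big\|\textstyle\sum w_i\big\|+\big\|\max_i\|w_i\|\big\|_{\psi_1}\Big),
\end{equation}
where $C$ is universal and $\|\cdot\|_{\psi_1}$ is the subexponential norm \citep[Theorem 6.21]{ledoux91}.

Let $f$ satisfy the H\"older bound in (c4), and let $P$ be its Taylor polynomial of degree $d_0$ at an endpoint of $I$. Taylor's formula and the equivalence of norms on polynomials give
\begin{equation}\label{eqn:taylor}
|f-P|_I\le|I|^d,\qquad |f|_I\le C\Big(\frac1{|I|}\int_I|f|+|I|^d\Big).
\end{equation}
The function $H$ is convex and increasing. It satisfies $y^2\wedge\omega^2\le H(y)\le y^2\wedge2\omega y$, and $H(ay)\le a^2H(y)$ for $a\ge1$. We often use the identity $\ell\omega^2=\delta^2h^2G$.

Let $\mathcal A$ and $\mathcal V$ be the index sets of nonzero and of nonconstant coefficients. Call $(S,\hat c)$ \emph{$h$-valid} if $S\subset\mathcal V$, $\hat c_j=0$ for $j\notin\mathcal A$, and $\|\beta_j-\hat c_j\|\le h$ for $j\notin S$. By (c5), validity with $h<\rho_v$ implies $S=\mathcal V$.

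\medskip
\textit{Proof of Theorem \ref{thm:oracle}.}
Up to a constant depending on $\delta,R,C_0$, the expected size of a pass is at most $s^\gamma(h^{-1/d}+\ell\Lambda)+h^{-q^*}L$. Sum this over dyadic $h\ge\rho_v$ and add any single later pass. The result is $O(n_0)$, so the expected number of observations is at most $n/4$ if $C_*$ is large. There are at most $n$ passes. By the Poisson tail bound, the sample runs out with probability at most $ne^{-n/2}\le ne^{-10\ell}$. We may therefore argue with an infinite sample.

The initial state is 1-valid. Consider a pass that starts from an $h$-valid state. Condition on everything preceding its first observation, including the randomization in (c6). The true observations of the pass still form a Poisson sample. If $h\ge\rho_v$, the state is now fixed. If $h<\rho_v$, only $S$ is fixed. This is enough, because the events in Lemma \ref{lem:bias} and Lemma \ref{lem:test}(i) do not depend on $\hat c$.

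Fix $j\notin S$. Let $f=\beta_j-\hat c_j$, and let $g$ be the step function of bin averages of $f$. Except in at most $m$ blocks, $V_b=\theta_b+\xi_b$, where $\xi_b=N^{-1}\sum_{i\in b}z_i\epsilon_i$ and $\theta_b$ is the value of $V_b$ without errors or corruption. The weights depend only on $S$ and the design of the pass. Given the design, the $\xi_b$ are therefore independent and centered. By (\ref{eqn:par}) and (\ref{eqn:con}),
\[
E|\xi_b|^q\le2(\kappa R)^qN^{1-q}\le\vartheta h^q(G/L)^{q-1},\qquad \vartheta=2(\kappa R)^qC_0^{1-q}.
\]
We can make $\vartheta$ as small as needed by choosing $C_0$ large. By Lemmas \ref{lem:bias} and \ref{lem:test}, outside an event of probability $Cnpe^{-10\ell}$, a mean pass gives
\[
\Big|\bar V_j-\int f\Big|\le C\delta h\le\sqrt\delta h/2,
\]
and a test pass gives
\[
\|g\|^2/4-C\delta h^2\le Q_j+W_j\le C(\|g\|^2+\delta h^2).
\]
Moreover $\|f-g\|\le C\delta h$.

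Suppose these bounds hold for all $j\notin S$. Step 1 leaves $\hat c_j=0$ when $\beta_j=0$. If it changes $\hat c_j$, then $|\int f|$ was larger than $\sqrt\delta h/2$ and becomes at most $\sqrt\delta h/2$. The state thus remains $h$-valid, and afterwards $|\int f|\le2\sqrt\delta h$ for every $j\notin S$.

In step 2, a zero or constant coefficient has $Q_j+W_j\le C\delta h^2<h^2/50$. A coefficient with $\|f\|>h/2$ has $\|g\|\ge h/3$, and hence $Q_j+W_j>h^2/50$. So the new state is $h/2$-valid. When $h<\rho_v$, all remaining $f$ are constant, and step 1 alone gives $h/2$-validity.

The final state is $h$-valid for some $h<\rho$. By (c5), this proves the assertions. The total failure probability is at most $Cn^2p^2e^{-10\ell}\le1/(n\vee p)$, since $n\ge C_*$ is large. $\Box$

\medskip
\textit{Proof of Theorem \ref{thm:lower}.}
It suffices to treat the four terms separately. Constants here may depend on $\zeta$. Throughout, $t$ is uniform. We fix a smooth nonzero function $\psi$, supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. We compare two mixtures of models that have no structure in common. If their total variation distance is at most $1-y$, every procedure errs with probability at least $y/2$ on one of the models.

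\textit{The first two terms.} Let the $x_j$ be independent random signs, independent of $t$, and take $u=x$. For $|f|\le A\le1$, put $\pi=A^{q^*}$ and
\[
P(Y=\pm A/\pi\,|\,x,t)=\frac\pi2\{1\pm x_jf(t)/A\},\qquad P(Y=0|x,t)=1-\pi.
\]
Then $E(Y|x,t)=x_jf(t)$ and $E(|Y|^q|x,t)=1$, so (c3) holds. The null model has $f=0$.

For the first term, take $f=A=\rho_c$ if $\rho=\rho_c$. Otherwise take $f=A\psi$ with $A=\rho_v/\|\psi\|$. For the second term, take $A=\rho_v/\|\psi\|$ and $f(t)=A\sum_{b=0}^{K-1}\sigma_b\psi(Kt-b)$, with independent random signs $\sigma_b$. Here $K\asymp\rho_v^{-1/d}$ is small enough for (c4).

Suppose $m\le\log p$, and choose $j$ uniformly. Under the null, the product of the likelihood ratios for $(j,f)$ and $(j',f')$ has mean $(1+1_{\{j=j'\}}\pi A^{-2}\int ff')^n$. The chi-square divergences of the two mixtures from the null are thus at most $e^{n\pi}/p$ and $e^{n^2\pi^2/(2K)}/p$. They are at most 1 if $n\pi\le\ell/4$, respectively $n^2\pi^2/K\le\ell/4$. The total variation distance is then at most $1/2$.

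Suppose $m>\log p$, and take $j=1$. Under the first alternative, replace the sign of every nonzero response by a fair coin. Under the second, do this for every nonzero response except the first one in each of the $K$ intervals. Those first signs are fair and independent after averaging over $\sigma$. Both rules therefore produce exactly the null distribution, and neither looks ahead. The expected numbers of changes are at most $n\pi$ and $n^2\pi^2/K$, the latter by counting pairs in a common interval. Under the same conditions as before, these are at most $m/2$. Stopping after $m$ changes gives a rule satisfying (c6), with total variation distance at most $1/2$. This proves the first two terms.

For bounded $s$, the remaining terms are at most a constant times the first. We may therefore assume that $s$ exceeds a large constant. From now on the errors are independent standard normal.

\textit{A design with rare informative observations.} Fix an integer $k$. Let $w\in\mathbb R^k$ be a random vector with $\|w\|\le1$ and $\Omega(t)=E(ww^T|t)\succeq I/(4k)$. Form $k$ groups of $s'=\lfloor s/k\rfloor$ covariates, and let $g(j)$ be the group of $j$. Let $x_j^0$ be independent random signs minus their group averages. Let $\chi$ be Bernoulli with mean $\pi=(4k/s')^\gamma\le1/2$. Take $x^0$, $\chi$ and $(w,t)$ independent, and set
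\[
x_j=x_j^0+\chi\pi^{-1/r_1}w_{g(j)},\qquad
u_j=x_j^0+\frac{\chi\pi^{1/r_1-1}}{s'}\{\Omega(t)^{-1}w\}_{g(j)}.
\]
The remaining covariates are independent signs and are their own duals.

We have $E(x_j^0x_{j'}^0)=1_{\{j=j'\}}-1_{\{g(j)=g(j')\}}/s'$, so $E(u_jx_{j'}|t)=1_{\{j=j'\}}$. The conditional $L_{r_1}$ norm of $x_j$ is at most 3. The conditional $L_{r_2}$ norm of $u_j$ is at most $2+4k\pi^{-1/\gamma}/s'=3$. Thus (c2) holds. If $\beta_j=\theta_{g(j)}$ within the groups and $\beta_j=0$ elsewhere, then
\begin{equation}\label{eqn:rare}
x^T\beta(t)=\chi s'\pi^{-1/r_1}w^T\theta(t).
\end{equation}
Call an observation \emph{informative} if $\chi=1$.

\textit{The third term.} Take $k=1$ and $w=1$. Compare $\theta=0$ with $\theta(t)=c_1a^d\psi(t/a)$, where $c_1$ is small and $a\asymp\rho_v^{2/(2d+1)}$ is chosen to satisfy (c5). By (\ref{eqn:rare}), the two samples can be coupled to differ only at informative observations with $t\le a$. If $n\pi a\le(\log p)/4$, they coincide with probability $(1-\pi a)^n\ge p^{-1/2}$. The error probability is then at least $p^{-1/2}/2>1/p$. If $n\pi a\le m/2$, subtract the signal from the first $m$ such observations. The samples then coincide with probability at least $1/2$. Since $\pi\asymp s^{-\gamma}$, this proves both versions of the third term.

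\textit{The fourth term.} Fix an integer $D\ge1/\zeta$ and let $k=2D+2$. We first construct two priors for $(\mu,v)\in[-1,1]^k\times[1,2]^k$.

For $0\le y\le1$, let $\nu_y$ be uniform on $\{\mu\in[-1,1]^k:\sum_a\mu_a=y\}$. For an index set $T$ with $|T|\le D$, the density of $\mu_T$ on $[-1,1]^T$ is proportional to the density of a sum of $k-|T|$ uniform variables on $[-1,1]$, evaluated at $y-\sum_{a\in T}\mu_a$. The latter density is continuous and positive on $[-D-1,D+1]$. Hence the ratio $\mathcal L_T$ of the densities of $\mu_T$ under $\nu_0$ and $\nu_y$ tends to one uniformly as $y\to0$. We put $\mathcal L_\emptyset=1$.

Let $v$ be uniform on $[1,2]^k$. For multi-indices $\mathbf a$ of degree at most $D$, choose polynomials $P_{\mathbf a}$ with $E\{P_{\mathbf a}(v)v^{\mathbf a'}\}=1_{\{\mathbf a=\mathbf a'\}}$. Let $\Pi_0$ be the product of $\nu_0$ and the law of $v$. Let $\Pi_1$ have density
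\[
1+\sum_{|\mathbf a|\le D}P_{\mathbf a}(v)\,E(v^{\mathbf a})\,\{\mathcal L_{{\rm supp}\,\mathbf a}(\mu)-1\}
\]
with respect to the product of $\nu_y$ and the law of $v$. We fix $y>0$ so small that this function is positive. Direct integration shows that
\begin{equation}\label{eqn:match}
\int v^{\mathbf a}F(\mu_{{\rm supp}\,\mathbf a})\,d\Pi_0=\int v^{\mathbf a}F(\mu_{{\rm supp}\,\mathbf a})\,d\Pi_1
\end{equation}
for every $|\mathbf a|\le D$ and every bounded $F$. The case $\mathbf a=0$ shows that $\Pi_1$ is a probability measure.

Let $o_1,\ldots,o_k$ be an orthonormal basis of $\mathbb R^k$ whose vectors all have first coordinate $k^{-1/2}$. Let $\varphi\ge0$ be smooth and supported in $(-1,1)$, with $\sum_{b\in\mathbb Z}\varphi(\cdot-b)=1$. Draw $(\mu^b,v^b)$, $0\le b\le K$, independently, each from $\Pi_0$ or $\Pi_1$. For $t\in[b/K,(b+1)/K)$, let $w=o_a$ with probability $v^b_av^{b+1}_a/(4k)$, and let $w=0$ with the remaining probability. Then $\Omega(t)\succeq I/(4k)$. Set
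\[
\theta(t)=c_1K^{-d}\sum_{b=0}^K\varphi(Kt-b)\sum_{a=1}^k\mu_a^bo_a+(0,t/2,\ldots,t/2)^T.
\]
For small $c_1$, (c4) holds and $\|\theta_g\|_c\ge1/20$ for all $g\ge2$.

If every draw is from $\Pi_0$, then $\theta_1=0$. If every draw is from $\Pi_1$, then $\theta_1$ is the constant $c_1yk^{-1/2}K^{-d}$. If $\Pi_1$ is used exactly for $b\le K/2$, then $\theta_1$ equals this constant on $[0,1/4]$ and vanishes on $[3/4,1]$. We compare the first case with the second if $\rho=\rho_c$, and with the third otherwise. Condition (c5) holds for a suitable $K\asymp\rho^{-1/d}$, and $K\ge4$ because $c_0$ is small.

Condition on all $t_i$, $\chi_i$ and $x_i^0$, whose joint law does not depend on the parameters. Suppose each interval $[(b-1)/K,(b+1)/K]$ contains at most $D$ informative observations. An informative response with $w=o_a$ depends on $\mu^b$ only through $\mu_a^b$. When it does depend on $\mu^b_a$, the probability of that value of $w$ contains the factor $v_a^b$. The probability of $w=0$ is affine in $v^b$, and the response then carries no signal.

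It follows that the conditional probability of any event, as a function of $(\mu^b,v^b)$, is a linear combination of the integrands in (\ref{eqn:match}). Changing the priors one $b$ at a time therefore leaves the conditional law of the data unchanged. The total variation distance is at most the probability that some interval contains more than $D$ informative observations. This is at most $(K+1)(2n\pi/K)^{D+1}$, which is below $1/2$ when $n$ is at most a small multiple of $s^\gamma K^{1-\zeta}$. $\Box$

\medskip
\textit{Proof of Proposition \ref{prop:lasso}.}
In this paragraph, condition numbers and the symbol $d_g$ are those of \cite{lian10}. Conditions (c1)--(c8) hold with $d=d_g=2$. Indeed, the projection of $x_2$ on the functions $x_1h(t)$ is zero, and the oracle estimator is unpenalized. The left sides of (c11) and (c12) are $o(n)$, so these conditions also hold.

The oracle residual $\hat r$ is the projection of $\epsilon$ on a subspace of dimension at least $n-K-1$. Thus $\max_i|\hat r_i|\ge1/2$ with probability tending to one. Also, $\hat r$ is independent of the columns $j>2$.

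If the oracle estimator minimizes (\ref{eqn:lasso}), the subgradient condition gives $\|Z_j^T\hat r\|\le2n^A$ for all $j>2$. Since the splines sum to one, this implies $|\sum_iX_{ij}\hat r_i|\le2\sqrt Kn^A\le n^{A+1}/2$ for large $n$. Condition on $\hat r$ with $\max_i|\hat r_i|\ge1/2$. By symmetry, each $j>2$ violates this bound with probability at least $n^{-5A-5}/2$, independently of the others. Since $p\ge n^{5A+6}$, some $j$ violates it with probability tending to one. $\Box$

\medskip
The first lemma shows that good weights exist.

\begin{lem}\label{lem:weights}
Fix a pass, a set $S$ with $|S|\le s$, and $j\notin S$. If $R$ is large enough, given $\delta$, then $\max_{k\notin S}\Phi_k\le C\ell\omega^2$ for the chosen weights, with probability at least $1-npe^{-10\ell}$.
\end{lem}

\textit{Proof.} It is enough to find feasible weights with this property. We construct them separately in each complete block. Put $\sigma=N^{-1/\gamma}\le1/(R^2s)$, $\bar x_k=[x_k]_{N^{1/r_1}}$ and $\bar u_k=[u_k]_{N^{1/r_2}}$. Let $\bar U_{ik}$ be the sample values of $\bar u_k$.

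\textit{Step 1. Clipped products.} For $\tilde x_k=x_k$ or $\bar x_k$,
\begin{equation}\label{eqn:mom}
|E(\bar u_{k'}\tilde x_k|t)-1_{\{k=k'\}}|\le C\sigma,\qquad
E(\bar u_{k'}^2\tilde x_k^2|t)\le CN\sigma^2,\qquad |\bar u_{k'}\bar x_k|\le N\sigma.
\end{equation}
The last bound is immediate. The first follows from H\"older's inequality, since clipping occurs with conditional probability at most $C/N$. For the second, let $\gamma'=\gamma/(\gamma-1)\le2$, so that $E(|u_{k'}x_k|^{\gamma'}|t)\le C$. The event $|x_k|\le N^{1/r_1}$ contributes at most $C(N\sigma)^{2-\gamma'}=CN\sigma^2$. Its complement contributes at most $CN^{2/r_2}N^{2/r_1-1}=CN\sigma^2$.

Define
\[
\Gamma_{k'k}=\sup_{|f|_b\le1}\Big|\frac1N\sum_{i\in b}(\bar U_{ik'}\bar X_{ik}-1_{\{k=k'\}})f(t_i)\Big|.
\]
We claim that $\|\Gamma_{k'k}\|_{\psi_1}\le C\sigma$. Condition on the $t_i$ and center the products, at a cost of $C\sigma$. Approximate $f$ by its left endpoint values on $2^l$ equal pieces of $b$. Successive approximations differ by at most $2^{-l\alpha}$. By (\ref{eqn:mom}) and the Cauchy--Schwarz inequality, the expected absolute centered sums over the $2^l$ pieces add up to at most $C2^{l/2}N\sigma$. The expected supremum is therefore at most $C\sigma\sum_{l\ge0}2^{l(1/2-\alpha)}\le C\sigma$, because $\alpha>1/2$. Each centered summand has norm at most $2\sigma$, so (\ref{eqn:lt}) proves the claim.

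\textit{Step 2. Weights in one block.} Let $\phi_0=1,\phi_1,\ldots,\phi_{d_0}$ be the orthonormal polynomials for the law of $t$ given $t\in b$. By (c1), $|\phi_l|_b\le C$. For $k,k'\in S$ define
\[
M_{k'l',kl}=\frac1N\sum_{i\in b}X_{ik'}\phi_{l'}(t_i)\bar U_{ik}\phi_l(t_i),\qquad
y_{k'l'}=\frac1N\sum_{i\in b}X_{ik'}\phi_{l'}(t_i)\bar U_{ij}.
\]
By (\ref{eqn:mom}), $E\|M-I\|_F^2+sE\|y\|^2\le Cs^2\sigma^2\le CR^{-4}$. With probability at least $1-CR^{-2}$, the vector $v=M^{-1}y$ thus exists and satisfies $\|v\|\le2/(R\sqrt s)$. In that case $\|v\|_1\le C/R$, and we set
\[
z_i=\bar U_{ij}-\sum_{k\in S}\sum_lv_{kl}\bar U_{ik}\phi_l(t_i).
\]
The first and third constraints in (\ref{eqn:con}) hold. Also $z_i^2\le2\bar U_{ij}^2+Cs^{-1}\sum_{k\in S}\bar U_{ik}^2$, so the second fails with probability at most $CR^{-2}$. If any of these requirements fails, we set $z=0$ on the block. Then $e_{bj}\le1$ and the other $e_{bk}$ vanish.

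Otherwise, using $|\phi_lf|_b\le C|f|_b$, we have for every $k$
\[
\Delta_{bk}\le\Gamma_{jk}+C\Big(\frac1s\sum_{k'\in S}\Gamma_{k'k}^2\Big)^{1/2}+C1_{\{k\in S\}}\sum_l|v_{kl}|.
\]
The first two terms have $\psi_1$ norm at most $C\sigma$, by Minkowski's inequality for their moments. Hence each $e_{bk}$, $k\notin S$, is bounded by the indicator of failure plus a variable of $\psi_1$ norm at most $C/R$. It follows that
\begin{equation}\label{eqn:small}
E\{e_{bk}^2\exp(4e_{bk})\}\le\eta,
\end{equation}
where $\eta\to0$ as $R\to\infty$. We take $\eta\le\delta^2/2$.

\textit{Step 3. Summing over blocks.} Fix $k$ and $l$. By Poisson sampling, the $e_{bk}$ are independent over $b$. Let $Z_I$ be the term of (\ref{eqn:phi}) for $I\in\mathcal C_l$, and let $\lambda=1/(\omega h_l)$. By (\ref{eqn:small}),
\[
E\exp\{2\lambda H(h_le_{bk})\}\le1+2\lambda h_l^2\eta\le\exp(2\lambda\delta^2h_l^2).
\]
Thus $Ee^{2\lambda Z_I}\le2$, and
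\[
Ee^{\lambda Z_I}\le1+\lambda E(Z_Ie^{\lambda Z_I})\le1+\lambda(2EZ_I^2)^{1/2}.
\]
With probability at least $1-e^{-10\ell}$ we therefore have
\[
\sum_{I\in\mathcal C_l}Z_I\le\sum_{I\in\mathcal C_l}(2EZ_I^2)^{1/2}+10\ell\omega h_l .
\]
Suppose $I$ has $D$ blocks, and let $T=\sum_{b\subset I}(e_{bk}^2-Ee_{bk}^2)$. Then $Z_I\le h_l^2(T-\delta^2D/2)_+$. With $a=\lceil6d\rceil$, the Marcinkiewicz--Zygmund inequality and (\ref{eqn:small}) give $ET^{2a}\le C\eta D^a$. Consequently
\[
(EZ_I^2)^{1/2}\le h_l^2(ET^{2a})^{1/2}(\delta^2D/2)^{1-a}\le C_\delta\sqrt\eta\,h_l^2D^{1-a/2}\le C_\delta\sqrt\eta\,h^2D2^{-l}.
\]
The sum of these bounds over $I$ and $l$ is at most $\delta^2h^2G=\ell\omega^2$ if $R$ is large. Also $\sum_lh_l\le2\omega$ by (\ref{eqn:par}). A union bound over $k$ and at most $n$ levels finishes the proof. $\Box$

\medskip
The second lemma shows that these weights remove the effect of the other coefficients.

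\begin{lem}\label{lem:bias}
Fix a pass at accuracy $h$, a set $S$ that occurs in an $h$-valid state, and $j\notin S$. With probability at least $1-2npe^{-10\ell}$ over the design, the following holds for every $\hat c$ such that $(S,\hat c)$ is $h$-valid. Let $g$ be the step function of bin averages of $\beta_j-\hat c_j$, with value $g_b$ on block $b$. Then $\|g\|\le h$, $|g_b|\le C\delta\omega$, $\|\beta_j-\hat c_j-g\|\le C\delta h$, and
\begin{equation}\label{eqn:bias}
\sum_b\min\{(\theta_b-g_b)^2,\omega^2\}\le C\ell\omega^2.
\end{equation}
\end{lem}

\textit{Proof.} For $k\notin S$, put $f_k=\beta_k-\hat c_k$, $f_k^0=\beta_k-\int\beta_k$ and $F_{bk}=|f_k^0|_b+h$. For $k\in S$, let $f_k$ be $\beta_k$ minus its Taylor polynomial on each block, and let $F_{bk}=h$. In both cases $|f_k|_b\le F_{bk}$, and $F_{bk}$ does not depend on $\hat c$. We have
\begin{equation}\label{eqn:F}
\sum_bF_{bk}^2\le CGh^2,\qquad F_{bk}\le Ch\sqrt\Lambda\le C\delta\omega.
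\end{equation}
To see this, use $\|f_k^0\|\le h$ and apply (\ref{eqn:taylor}) to $b$ and to an interval of length $1/\Lambda$ containing $b$. When $h<\rho_v$, both bounds are trivial because $f_k^0=0$. The bound on $|g_b|$ follows, and $\|g\|\le h$ by Jensen's inequality.

Let $O_b$ be the oscillation of $\beta_j$ over the bin containing $b$. Group the bins into runs $I$ of $\lceil1/\delta\rceil$ bins, so that $|I|^d\le\delta h$. On $I$, the function $f_j^0$ is within $\delta h$ of a polynomial. The oscillation of that polynomial over one bin is at most $C\delta$ times its root mean square over $I$. Hence $\sum_bO_b^2\le C\delta^2h^2G=C\ell\omega^2$. This also gives the bound on $\|f_j-g\|$.

By the third constraint in (\ref{eqn:con}),
\[
\theta_b=\frac1N\sum_{i\in b}z_i\sum_{k\in\mathcal A}X_{ik}f_k(t_i).
\]
It follows that
\begin{equation}\label{eqn:dec}
|\theta_b-g_b|\le O_b+T_b+F_{bj}e_{bj}+\frac1s\sum_{k\in\mathcal A\setminus(S\cup\{j\})}F_{bk}e_{bk},
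\end{equation}
where $T_b=F_{bj}$ for an incomplete block, and otherwise
\[
T_b=\sum_{k\in\mathcal A}F_{bk}\cdot2N^{1/r_2-1}\sum_{i\in b}|X_{ik}-\bar X_{ik}|.
\]
For $a=1,2$, (c2) gives $E(|x_k-\bar x_k|^a|t)\le CN^{a/r_1-1}$. The factor multiplying $F_{bk}$ therefore has $L_2$ norm at most $CN^{-1/\gamma}\le C/(R^2s)$. A block is incomplete with probability at most $2/N$, by (c1) and Chebyshev's inequality. Together with (\ref{eqn:F}), this gives $\sum_bET_b^2\le CR^{-2}Gh^2\le\ell\omega^2$. The $T_b$ are independent. By Bernstein's inequality, $\sum_b(T_b^2\wedge\omega^2)\le C\ell\omega^2$ with probability at least $1-e^{-10\ell}$.

It remains to prove the deterministic inequality
\begin{equation}\label{eqn:key}
\sum_bH(F_{bk}e_{bk})\le C(\Phi_k+\ell\omega^2),\qquad k\notin S.
\end{equation}
Indeed, (\ref{eqn:bias}) then follows from (\ref{eqn:dec}), Lemma \ref{lem:weights} and the convexity of $H$.

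Let $C_1$ be a large constant. Let $l(b)$ be the largest level with $C_1h_l\le F_{bk}$, or zero if there is none. By (\ref{eqn:F}), $F_{bk}\le Ch_{l(b)}$. Call $I\in\mathcal C_l$ active if it contains a block with $l(b)=l$. Then
\[
\sum_bH(F_{bk}e_{bk})\le C\sum_l\sum_{I\ {\rm active}}\sum_{b\subset I}H(h_le_{bk})
\le C\Phi_k+C\delta^2G\sum_l\sum_{I\ {\rm active}}h_l^2|I|.
\]
Level zero contributes at most $h^2$ to the last double sum. For $l\ge1$ we have $|I|^d\le4^dh_l$. If $C_1$ is large, (\ref{eqn:taylor}) then shows that the average of $|f_k^0|$ over an active $I$ is at least $h_l$. The uncentered maximal function $\mathcal Mf_k^0$ is thus at least $h_l$ on $I$. The $h_l$ form a geometric sequence, so the levels $l\ge1$ contribute at most $\frac43\|\mathcal Mf_k^0\|^2\le Ch^2$. This proves (\ref{eqn:key}). $\Box$

\medskip
The last lemma deals with the errors and the corrupted responses.

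\begin{lem}\label{lem:test}
Let $g$ be constant on bins, with $\|g\|\le h$ and $|g_b|\le C\delta\omega$, and let $\theta$ satisfy (\ref{eqn:bias}). Let $\xi_b$ be independent and centered, with $E|\xi_b|^q\le\vartheta h^q(G/L)^{q-1}$. Suppose $V_b=\theta_b+\xi_b$ outside an arbitrary, possibly random, set of at most $\ell$ blocks. If $\delta$ and then $\vartheta$ are small enough, each of the following holds with probability at least $1-Ce^{-10\ell}$.
\begin{itemize}
\item[(i)] In a mean pass, $|\bar V_j-\int g|\le C\delta h$, simultaneously for all such $g$ and $\theta$.
\item[(ii)] In a test pass, for fixed $g$ and $\theta$,
\[
\|g\|^2/4-C\delta h^2\le Q_j+W_j\le C(\|g\|^2+\delta h^2).
\]
\end{itemize}
\end{lem}

\textit{Proof.} Put $\eta_b=(\theta_b-g_b)1_{\{|\theta_b-g_b|\le\omega\}}$. Then $G^{-1}\sum_b\eta_b^2\le C\delta^2h^2$, and $V_b=g_b+\eta_b+\xi_b$ outside at most $C\ell$ blocks. Changing that many blocks changes $\bar V_j$ by at most $C\delta h$ and $W_j$ by at most $C\delta^2h^2$. It changes $Q_j$ by at most $C\tau^2(\ell\wedge K)/K\le C\delta^2h^2$. We may therefore assume that this representation holds for every $b$.

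For a centered variable $w$, both $|E[w]_1|$ and $E[w]_1^2$ are at most $E|w|^q$. Suppose $w_b$ are independent and centered with $\sum_bE|w_b|^q\le\ell$. By Bernstein's inequality, with probability at least $1-3e^{-10\ell}$,
\begin{equation}\label{eqn:clip}
\sup_{|a_b|\le1/2}\Big|\sum_b([a_b+w_b]_1-a_b)\Big|
\le\Big|\sum_b[w_b]_1\Big|+\sum_b1_{\{|w_b|>1/2\}}\le C\ell.
\end{equation}

(i) Clipping is 1-Lipschitz, so removing $\eta$ changes $\bar V_j$ by at most $C\delta h$. Let $T=\delta hG/\ell\ge\omega$. We have $\sum_bE|\xi_b/T|^q\le\vartheta\delta^{-q}\ell\le\ell$. Apply (\ref{eqn:clip}) with $a_b=g_b/T$ and $w_b=\xi_b/T$.

(ii) Let $A^2=\int[g]_\tau^2\le\|g\|^2$. We first show that
\begin{equation}\label{eqn:Q}
A^2/2-C\delta h^2\le Q_j\le C(A^2+\delta h^2).
\end{equation}
This is trivial if $K<\ell$, since then $\tau\le8\delta h$. Suppose $K\ge\ell$, so that $\tau\sqrt{\ell/K}\le8\delta h$. Let $\xi'$ and $\eta'$ be averages over one half of bin $J$, and let $g_J$ be the value of $g$ on $J$. Since $K\ell\le L^2$,
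\[
E|\xi'|^q\le4\vartheta h^q(K/L)^{q-1}\le4\vartheta h^q(L/\ell)^{q-1}\le\delta h\tau^{q-1}.
\]
Therefore ${\rm Var}([V_J']_{2\tau})\le E(|\xi'|\wedge4\tau)^2\le4\delta h\tau$. Also, the nondecreasing function $y\mapsto E[y+\xi']_{2\tau}$ is within $\delta h$ of $y$ for $|y|\le\tau$, and is bounded by $2\tau$ in absolute value. So $E[V_J']_{2\tau}$ is within $\delta h+|\eta'|$ of $a[g_J]_\tau$ for some $a\in[1,2]$.

The same holds for $V_J''$, which is independent of $V_J'$. It follows that
\[
A^2/2-C\delta^2h^2\le EQ_j\le C(A^2+\delta^2h^2).
\]
The $K$ products in $Q_j$ are independent and bounded by $4\tau^2$. Their average variance is at most $C(\delta^2h^2\tau^2+\delta h^3\tau)$. Bernstein's inequality gives, with probability at least $1-2e^{-10\ell}$,
\[
|Q_j-EQ_j|\le C\{(\ell/K)(\delta^2h^2\tau^2+\delta h^3\tau)\}^{1/2}+C\tau^2\ell/K\le C\delta h^2.
\]
This proves (\ref{eqn:Q}).

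Next we bound $W_j$ from below. Let $\tilde g_b$ be $g_b$ rounded toward zero to $\tau\mathbb Z$, and use this value of $a$ in each bin. Removing $\eta$ costs at most $C\delta h^2$. We have $\sum_bE|\tilde g_b\xi_b/\omega^2|^q\le\vartheta\delta^{-2q}\ell\le\ell$ and $|\tilde g_bg_b|\le\omega^2/2$. Hence (\ref{eqn:clip}) gives
\[
W_j\ge\frac1G\sum_b(\tilde g_bg_b-\tilde g_b^2/2)-C\delta h^2
\ge\frac14\int g^21_{\{|g|\ge\tau\}}-C\delta h^2.
\]
Together with (\ref{eqn:Q}), this is the lower bound in (ii).

For the upper bound, use $[aV_b]_{\omega^2}\le[a\xi_b]_{\omega^2}+a^2/4+(g_b+\eta_b)^2$. It gives
\[
W_j\le2\|g\|^2+C\delta^2h^2+\frac{\omega^2}G\sum_JZ_J,\qquad
Z_J=\max_{k\in\mathbb Z}\Big\{\sum_{b\subset J}[k\tau\xi_b/\omega^2]_1-Mk^2\Big\},
\]
where $M=G\tau^2/(4K\omega^2)=4L^2/(K\ell)\ge4$. For small $\vartheta$,
\[
\sum_{b\subset J}E|k\tau\xi_b/\omega^2|^q\le\vartheta(4/\delta)^q(L/K)k^2\le Mk^2\ell/(6L).
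\]
For centered $w$ and $\lambda>0$ we have $Ee^{\lambda[w]_1}\le1+e^\lambda E|w|^q$. Taking $\lambda=1+\log(L/\ell)$ gives
\[
Ee^{\lambda Z_J}\le1+\sum_{k\ne0}e^{-\lambda Mk^2/2}\le1+(\ell/L)^2\le1+\ell/K.
\]
The $Z_J$ are independent, so $\sum_JZ_J\le11\ell$ with probability at least $1-e^{-10\ell}$. Thus $W_j\le2\|g\|^2+C\delta^2h^2$, and (\ref{eqn:Q}) completes the proof. $\Box$

\end{document}
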